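# Decoding Before Planning: The Minimax Cost of Dirichlet Privacy in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent can hide the dynamics of a Markov decision process (MDP) by passing each transition vector through the Dirichlet mechanism with parameter $k$. The existing synthesis algorithm then plans as if the privatized model were true. We ask how much of the resulting loss is forced by the mechanism, and how much comes from this way of planning. Consider acyclic MDPs with returns in $[0,1]$, horizon $H$, $A$ actions, and transition probabilities at most $\rho$. We prove that the existing algorithm has worst-case loss $\Theta(\min\{1,\sqrt{H\log A/k}\})$ for every $\rho$. The best possible planner has the same loss with $k$ replaced by an explicit effective parameter, which for fixed $A$ is of order $k+1/(\rho\log(e/\rho))$. The unavoidable cost of privacy therefore saturates as $k\to0$, and it vanishes with $\rho$ uniformly in $k$. The characterization extends to MDPs with cycles whenever $\rho\le H^{-3}$ and $k\le1/\rho$. The optimal planner decodes the very small privatized entries into signed weights, and we show that no decoder returning probability vectors is as accurate.

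## I. Introduction

An agent that outsources its planning may not wish to disclose what it knows about its environment. Gohari, Hale and Topcu [1] propose that the agent replace each transition vector $p$ of its MDP by a Dirichlet sample with parameter $kp$. The planner sees only these samples and returns an optimal policy of the privatized MDP. We call this the *plug-in* planner. They bound its "cost of privacy" by the gap between an optimistic and a pessimistic value function, and their experiments show this bound rising steeply as $k$ decreases.

That cost has two possible sources. The mechanism may destroy information that planning needs, or the planner may ignore information that survives. The distinction matters because a loss of the second kind can be removed with no change to the privacy guarantee.

We determine the least cost that any planner can achieve from the same samples. The answer depends on an upper bound $\rho$ on the transition probabilities. Define

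$$
L:=\log(2A),\qquad J:=\max\Big\{1,\Big\lceil\log\frac1{\rho L}\Big\rceil\Big\},\qquad m:=\max\Big\{k,\frac1{\rho J}\Big\},\tag{1}
$$

and let $\Phi(x):=\min\{1,\sqrt{HL/x}\}$. For acyclic MDPs with any number of states, we prove that, up to absolute constants,

$$
\text{worst-case cost of the plug-in planner}\asymp\Phi(k),\qquad \text{minimax cost}\asymp\Phi(m).
$$

Thus the plug-in planner is optimal when $k\ge1/(\rho J)$, and below this threshold it can be worse by an arbitrarily large factor. Both lower bounds also hold for discounted infinite-horizon MDPs. When cycles are allowed, our planner has cost $O(\Phi(m)+\rho H^2)$.

For small $k$, a privatized vector is close to a vertex of the simplex. Its other entries have almost no effect on dynamic programming, but their logarithms are informative. For every $k$, one Dirichlet sample can be converted exactly into independent exponential variables whose rates are the true probabilities. Our planner applies a Laguerre kernel to these variables and obtains nearly unbiased signed weights.

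The Dirichlet mechanism was chosen in [1] because it avoids negative entries. We show that an optimal decoder must bring them back. For small $k$, signed weights predict a one-step value to within $O(\sqrt{\rho\log(e/\rho)})$, while the best probability vector has error of order $\rho^{1/3}$.

**Related work.** The Dirichlet mechanism was introduced in [2] and applied to linearly solvable MDPs in [3]. The recent work [4] bounds the error of a Dirichlet-privatized Markov chain and of its stationary distribution. It assumes $kp_i\ge3/2$ for all $i$, a range in which $m=k$. These analyses use the privatized probabilities as they stand. We know of no earlier lower bound over all planners for this mechanism, and of no planner that improves on the plug-in rate. Private offline reinforcement learning [5] protects trajectories and lets the learner choose the mechanism, so it is a different problem.

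Our upper bounds use the total-variance method of [6], in a self-bounding form related to [8]. Bounds that are free of the number of states go back to sparse sampling [9], and [10] connects trajectory trees with plug-in planning. The device of pinning one state's values in Section V is adapted from [7]. All of these works concern sampled transitions.

Two classical facts anticipate our decoder. A single realization of a Dirichlet process identifies a nonatomic parameter [11], and the rescaled logarithm of a small-shape gamma variable is approximately exponential [12]. Polynomial constructions of estimators and hard priors are standard in functional estimation [14]. Legendre polynomials were used for exponential and gamma-shape mixtures in [13], where the target is the whole mixing density.

## II. Preliminaries

### A. Notation

We write $\Delta(n)$ for the unit simplex in $\mathbb R^n$ and $\operatorname{clip}$ for projection onto $[0,1]$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The $\mathrm{Gamma}(a)$ density is $f_a(x)=x^{a-1}e^{-x}/\Gamma(a)$.

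For probability laws $Q,Q'$, let $\chi(Q,Q'):=\int(dQ/dQ')^2\,dQ'$. This quantity is multiplicative over products and does not increase under marginalization. By Cauchy–Schwarz,

$$
\mathbf E_Q[f]\le\big(\chi(Q,Q')\,\mathbf E_{Q'}[f]\big)^{1/2}\qquad\text{for }0\le f\le1.\tag{2}
$$

### B. Markov decision processes

An MDP has a finite state set $\mathcal S$, an initial state $s_0$, and $A\ge2$ actions. It has rewards $r(s,a)\ge0$, transition vectors (rows) $P(s,a)\in\Delta(|\mathcal S|)$, a horizon $1\le T\le\infty$, and a discount factor $\gamma\in[1/2,1]$. If $T<\infty$, it also has a terminal reward $R_T\ge0$. We assume $H:=\sum_{t<T}\gamma^t<\infty$.

Rewards are normalized so that every feasible trajectory, from any state and stage, has discounted return at most $1$. A model with one-step rewards in $[0,1]$ and no terminal reward meets this condition after division by $H$. Policies may depend on the history. We write $V^\pi$ for the value of $\pi$ at $s_0$, $V_t^*$ for the optimal value function, and $V^*:=V_0^*(s_0)$.

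For $\rho\in(0,1]$, let $\mathbb M(\rho)$ be the class of MDPs with the given $A,T,\gamma$ and with all $P(s,a,s')\le\rho$. The choice $\rho=1$ imposes no restriction. An MDP is *acyclic* if $T<\infty$ and no feasible trajectory $s_0,\dots,s_T$ repeats a state. The usual episodic model with stage-dependent transitions is acyclic once the stage is included in the state.

### C. The Dirichlet mechanism

On input $p\in\Delta(n)$, the mechanism with parameter $k>0$ outputs $X=G/\sum_iG_i$, where the $G_i\sim\mathrm{Gamma}(kp_i)$ are independent. Zero entries remain zero. The sum $\sum_iG_i$ is $\mathrm{Gamma}(k)$ and is independent of $X$. As in [1], each row is privatized once, independently of the others.

### D. The cost of privacy

A *planner* is a possibly randomized map. It receives the privatized rows, $k$, $\rho$, and every component of the MDP except the true rows. It returns a policy $\pi$ and a predicted value $\hat v$.

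**Definition 1.** The *regret* of a planner on an MDP is $\mathbf E[V^*-V^\pi]$. Its *cost* is the regret plus $\mathbf E|\hat v-V^\pi|$.

The cost in [1] is the distance between $\hat v$ and the conditional mean of $V^\pi$ given the privatized rows. By Jensen's inequality, our worst-case cost bounds the mean of that quantity under every prior on the class. Our lower bounds hold for the regret alone.

## III. Decoding and Synthesis Algorithm

### A. Algorithm

The decoder rests on an exact identity.

**Lemma 1.** *Let $X$ be the output of the mechanism on input $p$. Independently draw $G_0\sim\mathrm{Gamma}(k)$ and standard exponential variables $E_i$. Then*

$$
\tau_i:=k\log\Big(1+\frac{E_i}{G_0X_i}\Big)\tag{3}
$$

*are independent and satisfy $\mathbb P(\tau_i>t)=e^{-p_it}$.*

*Proof.* See Appendix A. ∎

Let $\mathrm{La}_j$ be the $j$th Laguerre polynomial, and set $g(t):=e^{-t}\sum_{j<J}\mathrm{La}_j(t)$, with $g(\infty):=0$.

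**Algorithm 1: Decode, then plan.**

1. For each privatized row $X$, set $w:=X$ if $m=k$. Otherwise compute (3) with fresh randomness and set $w_i:=\rho\,g(\rho\tau_i)$.
2. With the weights of row $(s,a)$, define $\hat P_{s,a}[v]:=\operatorname{clip}(w^Tv/w^T\mathbf 1)$ for $v\in[0,1]^{\mathcal S}$. Use the value $0$ if $w^T\mathbf 1\le0$.
3. For a path $h=(s_0,\dots,s_t)$ that repeats a state, set $\hat V(h):=0$. For any other path, set $\hat V(h):=R_T(s_T)$ if $t=T$, and otherwise
$$
\hat V(h):=\min\Big\{1,\ \max_a\big(r(s_t,a)+\gamma\hat P_{s_t,a}[\hat V(h,\cdot)]\big)\Big\}.\tag{4}
$$
4. Return $\hat v:=\hat V(s_0)$ and a policy $\hat\pi$ that takes a maximizing action in (4) until a state repeats, and acts arbitrarily afterwards.

The recursion terminates even when $T=\infty$, because every sufficiently long path repeats a state. The weights vanish outside the support of the true row. Hence, on feasible paths of an acyclic MDP, $\hat V(h)$ depends only on $(t,s_t)$, and (4) is ordinary backward induction. If in addition $m=k$, the truncations are inactive and Algorithm 1 is the plug-in planner.

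### B. Differential privacy

Algorithm 1 is a post-processing of the privatized rows, with $\rho$ treated as public. It therefore inherits every $(\epsilon,\delta)$-differential privacy guarantee of the mechanism.

Lemma 1 also shows that these guarantees have a floor. Suppose that $p$ and $q$ are adjacent inputs with $q_i=(1+x)p_i$, where $x,p_i>0$. For $0<\delta<1/2$, choose $t$ with $e^{-p_it}=2\delta$. Privacy for the event $\{\tau_i>t\}$ requires $2\delta\le e^\epsilon(2\delta)^{1+x}+\delta$. Hence $\epsilon\ge x\log(1/(2\delta))-\log2$, however small $k$ is.

## IV. Utility Analysis

We begin with a concentration bound, which says that a decoded row is as accurate as roughly $m$ independent transitions.

**Lemma 2.** *Fix a row $p$ with entries at most $\rho$ and a vector $v\in[0,1]^{\mathcal S}$. Let $\sigma^2$ be the variance of $v$ under $p$. Let $Z$ be the least $z\ge0$ for which*

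$$
|\hat P[v]-p^Tv|\le\sigma\sqrt z+z .
$$

*Then $\mathbf E\exp(mZ/128)\le e^{2L}$.*

*Proof.* See Appendix B. ∎

### A. The cost of Algorithm 1

**Theorem 1.** *On every MDP in $\mathbb M(\rho)$, the difference between any two of $V^*$, $V^{\hat\pi}$ and $\hat v$ has root mean square at most $C\Phi(m)+\rho H^2$. For acyclic MDPs the term $\rho H^2$ is absent. The cost of Algorithm 1 is at most twice this bound.*

*Proof.* First fix the weights and run a policy $\pi$ in the true MDP, writing $\mathbf E^\pi$ for expectation over the trajectory. Let $h_t$ be the path at stage $t$. Let $\zeta$ be the first stage at which a state repeats or $t=T$, and put $U_t:=\hat V(h_t)$.

For $t<\zeta$, let $\bar U_t$ and $\sigma_t^2$ be the conditional mean and variance of $U_{t+1}$ given $(h_t,a_t)$. Let $e_t:=\hat P_{s_t,a_t}[\hat V(h_t,\cdot)]-\bar U_t$, and let $Z_t$ be the corresponding variable of Lemma 2. Define

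$$
D^\pi:=\mathbf E^\pi\sum_{t<\zeta}\gamma^{t+1}|e_t|,\qquad Y^\pi:=\mathbf E^\pi\sum_{t<\zeta}\gamma^tZ_t .
$$

*Step 1: reduction to $D^\pi$.* Under $\hat\pi$ we have $U_t\le r(s_t,a_t)+\gamma\bar U_t+\gamma|e_t|$. Rewards are nonnegative, so summing gives $\hat v\le V^{\hat\pi}+D^{\hat\pi}$.

Under an optimal Markov policy $\pi^*$, let $B_t:=(V_t^*(s_t)-U_t)_+$. Since $V^*_t\le1$, equation (4) gives

$$
B_t\le\gamma\,\mathbf E^{\pi^*}[B_{t+1}\mid h_t]+\gamma|e_t| .
$$

We have $B_\zeta\le1$, and $B_\zeta=0$ unless a state repeats. The first repetition occurs at stage $t$ with probability at most $t\rho$, and $\sum_{t\le T}t\gamma^t\le H^2$. Hence $V^*\le\hat v+D^{\pi^*}+\rho H^2$.

Since also $V^{\hat\pi}\le V^*$, each of the three differences is at most

$$
\min\{1,D^{\hat\pi}+D^{\pi^*}\}+\rho H^2,\tag{5}
$$

without the last term in the acyclic case.

*Step 2: total variance.* For every action, (4) implies $U_t-\gamma\bar U_t\ge-\gamma|e_t|$. Therefore

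$$
U_t^2-\gamma^2\bar U_t^2\le2(U_t-\gamma\bar U_t)_+\le2(U_t-\gamma\bar U_t)+2\gamma|e_t| .
$$

With $\psi(u):=2u-u^2$, which maps $[0,1]$ into itself, this yields

$$
\gamma^2\sigma_t^2\le\psi(U_t)-\gamma\,\mathbf E^\pi[\psi(U_{t+1})\mid h_t,a_t]+2\gamma|e_t| .
$$

Multiplying by $\gamma^t$ and summing gives $\mathbf E^\pi\sum_{t<\zeta}\gamma^{t+2}\sigma_t^2\le1+2D^\pi$. By the definition of $Z_t$ and Cauchy–Schwarz,

$$
D^\pi\le\sqrt{(1+2D^\pi)Y^\pi}+Y^\pi\le\sqrt{Y^\pi}+\tfrac12D^\pi+2Y^\pi .
$$

It follows that

$$
\min\{1,D^\pi\}\le6\sqrt{Y^\pi}.\tag{6}
$$

*Step 3: averaging over the weights.* The policy may depend on the weights and may steer towards inaccurate rows. Fix an integer $n\le T$ and let $S_n:=\sum_{t<\min\{n,\zeta\}}Z_t$. Bounding every action probability by $1$ gives

$$
\mathbf E^\pi e^{mS_n/128}\le\sum_{a_0,\dots,a_{n-1}}\ \sum_{s_1,\dots,s_n}\ \prod_{t<n}P(s_t,a_t,s_{t+1})\;e^{mS_n/128}.
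$$

Consider one term. The vector $\hat V(h_t,\cdot)$ uses no weights at $s_0,\dots,s_t$, so $Z_t$ uses none at $s_0,\dots,s_{t-1}$. We can thus integrate out the weights at $s_0$, then those at $s_1$, and so on, applying Lemma 2 each time. This gives $\mathbf Ee^{mS_n/128}\le e^{2Ln}$ for that term.

The whole sum therefore has mean at most $A^ne^{2Ln}\le e^{3Ln}$. By Jensen's inequality, $\mathbf E\,\mathbf E^\pi S_n\le384\,nL/m$ for every $n$. Since $\gamma^t$ is nonincreasing, summation by parts gives $\mathbf EY^\pi\le384\,HL/m$. Together with (5) and (6), this proves the theorem. ∎

### B. A lower bound for every planner

We need two technical lemmas. The first shows that normalizing independent random entries has little effect on the privatized data.

**Lemma 3.** *Let $0<\omega\le1/10$ and $0<\kappa\le1/2$. Let $\theta_1,\dots,\theta_n$ be i.i.d. in $[1,1+\omega]$, and put $\xi:=\mathbf E[\sum_i\theta_i]/\sum_i\theta_i$. Let $Q$ be the law of $(\theta,G)$ when the $G_i$ are conditionally independent $\mathrm{Gamma}(\kappa\theta_i\xi)$ variables. Let $Q'$ be the same law with $\xi$ replaced by $1$. Then $\chi(Q,Q')$ and $\chi(Q',Q)$ are at most $2^{1/32}$.*

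*Proof.* See Appendix C. ∎

The second constructs rows with different drifts that remain hard to tell apart. It is the source of the logarithm in the lower bound.

**Lemma 4.** *There is an absolute constant $c_0\in(0,1/4]$ with the following property. Let $n=\lceil1/\rho\rceil$ and $0<d\le c_0\min\{1,\sqrt{L/m}\}$. Then there are distributions $\Pi_0,\Pi_1$ on $\Delta(2n)$ such that:*

1. *The first $n$ entries sum to $1/2$ under $\Pi_0$ and to $(1+d)/2$ under $\Pi_1$.*
2. *Entries in the same half differ by a factor of at most $1.1$. In particular, all entries are at most $\rho$.*
3. *Suppose an action $a^*$ is chosen uniformly, its row is drawn from $\Pi_1$, and the other $A-1$ rows are drawn independently from $\Pi_0$. No rule recovers $a^*$ from the privatized rows with probability above $0.96$.*

*Proof.* See Appendix D. ∎

**Theorem 2.** *Every planner has regret at least $c\,\Phi(m)$ on some MDP in $\mathbb M(\rho)$, which can be taken acyclic if $T<\infty$.*

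*Proof.* Let $\ell:=\lceil H/2\rceil\le T$. Then $\gamma^\ell\ge\gamma(1-(1-\gamma)H/2)\ge1/4$. Apply Lemma 4 with

$$
d:=\min\big\{c_0,\ c_0\sqrt{L/m},\ 1/(100\sqrt\ell)\big\}.
$$

We build a *ladder* MDP. The block $(0,0)$ consists of $s_0$. For $1\le t\le\ell$ and integers $|y|\le t$, the block $(t,y)$ has $n$ states. For $t<\ell$, a row in block $(t,y)$ places its first half on block $(t+1,y+1)$ and its second half on block $(t+1,y-1)$. A state in block $(\ell,y)$ pays

$$
R(y):=\operatorname{clip}\Big(\frac12+\frac y{28\sqrt\ell}\Big),
$$

as a terminal reward if $\ell=T$ and as a one-step reward otherwise. There are no other rewards. The process then moves uniformly along a chain of reward-free blocks of size $n$, the last of which leads to itself. If $T<\infty$, we make the chain long enough for the MDP to be acyclic.

Independently at each state with $t<\ell$, draw a good action $a^*(s)$ and the rows as in Lemma 4. Let $W^d_j$ be the $\pm1$ random walk with drift $d$, and let $u_t(y):=\mathbf ER(y+W^d_{\ell-t})$. This function is nondecreasing in $y$, so the good actions are optimal and $V^*=\gamma^\ell u_0(0)$. Writing $(t,y_t)$ for the block of $s_t$, telescoping gives

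$$
V^*-V^\pi=\frac{\gamma^\ell d}2\sum_{t<\ell}\mathbf E^\pi\Big[\mathbf 1\{a_t\ne a^*(s_t)\}\big(u_{t+1}(y_t+1)-u_{t+1}(y_t-1)\big)\Big].
$$

Chebyshev's inequality gives $\mathbb P(|W_j^d|\le3\sqrt\ell)\ge3/4$ for $j\le\ell$. Hence the last difference is at least $3/(56\sqrt\ell)$ when $|y_t|\le10\sqrt\ell$, and

$$
V^*-V^\pi\ge\frac d{150\sqrt\ell}\sum_{t<\ell}\mathbb P^\pi\big(a_t\ne a^*(s_t),\ |y_t|\le10\sqrt\ell\big).\tag{7}
$$

We now average (7) over the MDP, the mechanism and the planner. Let $b(s)$ be the least posterior probability of error in guessing $a^*(s)$ from the privatized rows at $s$. Lemma 4 gives $\mathbf Eb(s)\ge0.04$. Given all privatized rows, the hidden variables at different states are independent. The likelihood of the history up to $s_t$ involves only rows in earlier layers. So the conditional probability of a wrong action at stage $t$ is at least $b(s_t)$.

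Next condition on the true rows, the privatized rows and the policy. Let $\bar b(t,y)$ be the average of $b$ over block $(t,y)$. By part 2 of Lemma 4, the conditional mean of $b(s_t)$ given $y_t$ is at least $\bar b(t,y_t)/2$.

Every step of $(y_t)$ has conditional drift in $[0,d]$. The relative entropy of this process with respect to $W^0$ is therefore at most $\ell d^2$. By Pinsker's inequality, the two laws are within $0.01$ in total variation. Also $\mathbb P(|W_t^0|>10\sqrt\ell)\le0.01$.

After averaging, each probability in (7) is thus at least $\frac12(0.04-0.01-0.01)=0.01$. The average regret is at least $d\sqrt\ell/15000\ge c\,\Phi(m)$, so some MDP in the support of the prior has at least this regret. ∎

**Corollary 1.** *For $T<\infty$, the minimax cost and the minimax regret over acyclic MDPs in $\mathbb M(\rho)$ are $\Theta(\Phi(m))$. The same holds over all of $\mathbb M(\rho)$, for $T\le\infty$, whenever $\rho^2H^3m\le L$. This condition is met if $\rho\le H^{-3}$ and $k\le1/\rho$.*

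*Proof.* Combine Theorems 1 and 2. The condition says that $\rho H^2\le\sqrt{HL/m}$, and the cost of Algorithm 1 never exceeds $2$. ∎

### C. The plug-in planner

The plug-in planner gains nothing from small $\rho$ in the worst case. It selects actions whose rows were perturbed favorably, which inflates its predicted values. Such inflation is visible in the experiments of [1].

**Lemma 5.** *If $B_1,\dots,B_A$ are i.i.d. $\mathrm{Beta}(k/2,k/2)$, then $\bar d:=\mathbf E\max_a(2B_a-1)\ge c\min\{1,\sqrt{L/k}\}$.*

*Proof.* See Appendix E. ∎

**Theorem 3.** *The plug-in planner has cost at most $C\Phi(k)$ on every acyclic MDP. For every $\rho$, it has regret at least $c\,\Phi(k)$ on some MDP in $\mathbb M(\rho)$, which can be taken acyclic if $T<\infty$.*

*Proof.* For $k\ge1$, taking $\rho=1$ in (1) gives $m=k$. The upper bound, in root mean square, is then Theorem 1. For $k<1$ it is trivial, since $\Phi(k)=1$.

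For the lower bound, take the ladder with every row uniform on its successors. All policies have value $v_0:=\gamma^\ell/2$. Let $\bar V$ be the optimal value of the privatized ladder.

In the privatized ladder, consider the policy that picks the action with the largest upward mass. These masses are independent $\mathrm{Beta}(k/2,k/2)$ variables, and no state is visited twice before stage $\ell$. Averaged over the mechanism, $(y_t)$ is therefore a random walk with drift $\bar d$. Put $d:=\min\{\bar d,1/(100\sqrt\ell)\}$. The calculation behind (7), applied to a policy that always has zero drift, gives

$$
\mathbf E\bar V-v_0\ge\gamma^\ell\big(\mathbf ER(W_\ell^d)-\mathbf ER(W_\ell^0)\big)\ge\frac{0.99\,d\sqrt\ell}{150}\ge c_1\Phi(k)
$$

for an absolute $c_1>0$.

The number $\bar V$ is also the privatized value of the acyclic ladder with horizon $\ell$ and terminal reward $R$. The upper bound therefore gives $\mathbf E(\bar V-v_0)^2\le C\Phi(k)^2$. By the Paley–Zygmund inequality, $\bar V$ exceeds $x:=v_0+c_1\Phi(k)/2\le1$ with probability at least an absolute $c_2>0$. By symmetry, one of the first $A-1$ actions at $s_0$ has privatized value above $x$ with probability at least $c_2/2$.

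Now replace the last action at $s_0$ by one that pays $x$ and enters the reward-free chain. This action is optimal. The plug-in planner rejects it with probability at least $c_2/2$, and then loses $c_1\Phi(k)/2$. ∎

### D. Decoders that stay in the simplex

One might hope to repair each privatized row into a better probability vector, without looking at the rewards. The weights $\rho\,g(\rho\tau_i)$, taken with $J=\lceil\log(e/\rho)\rceil$, satisfy $\mathbf E|(w-p)^Tv|\le C\sqrt{\rho\log(e/\rho)}$ for each fixed $v\in[0,1]^n$, by (8) in Appendix B. Probability vectors cannot match this.

**Theorem 4.** *Let $\rho$ be sufficiently small, $k\le\rho^{-1/2}$, and $n=\lceil2/\rho\rceil$. Then*

$$
\inf_{\hat p}\ \sup_{p,\,v}\ \mathbf E\big|(\hat p(X)-p)^Tv\big|\asymp\rho^{1/3}.
$$

*Here $\hat p$ ranges over randomized maps into $\Delta(n)$, $p$ over rows with entries at most $\rho$, and $v$ over $[0,1]^n$.*

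*Proof.* For the upper bound, let $a:=\rho^{2/3}$, $w_i:=ae^{-a\tau_i}$, and $\hat p:=w/w^T\mathbf 1$. Then $\mathbf Ew_i=p_ia/(a+p_i)$ and $\mathbf Ew_i^2\le ap_i$. So $w^Tv$ has bias and standard deviation at most $\rho^{1/3}$. Since $|(\hat p-w)^Tv|\le|1-w^T\mathbf 1|$, the error is at most $4\rho^{1/3}$.

For the lower bound, let the $v_i$ be independent fair bits. Put $\theta_i:=1+v_i/10$ and $p:=\theta/\sum_i\theta_i$. The joint law of $\theta$ and the mechanism's gamma variables is the law $Q$ of Lemma 3, with $\kappa=k/(1.05n)\le n^{-1/2}$. Let $\eta:=n^{-1/3}$. By (2), it suffices to show that $(p-\hat p)^Tv\ge c\eta$ with probability at least $c$ under $Q'$.

With probability tending to one, $p^Tv=11/21+o(\eta)$. Under $Q'$, the bits are independent given $G$, and the odds that $v_i=1$ are

$$
\frac{f_{1.1\kappa}(G_i)}{f_\kappa(G_i)}=1.1\,G_i^{\kappa/10}\frac{\Gamma(1+\kappa)}{\Gamma(1+1.1\kappa)}\le1.1\,(eG_i)^{\kappa/10},
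$$

because $(\log\Gamma)'\ge-1$ on $[1,\infty)$.

Let $I:=\{i:G_i>e^{-1-\eta/\kappa}\}$. A gamma variable of shape $a\le1$ is at most $x$ with probability at least $e^{-x}x^a$. Hence $\mathbb P(i\in I)\le2\eta$ for large $n$. By Markov's inequality, with probability at least $1/2$ we have both $|I|\le8n\eta=8\eta^{-2}$ and $\max_iG_i\le n$.

Condition on such a $G$ and on $\hat p$. The probability that $v_i=1$ is at most $11/21-c\eta$ outside $I$, and at most $11/21+o(\eta)$ on $I$. We may therefore couple $v\le v'$, where the $v_i'$ are independent bits with exactly these probabilities.

Let $x:=\sum_{i\in I}\hat p_i$. The mean of $\hat p^Tv'$ is at most $11/21-c\eta(1-x)+o(\eta)$. Its standard deviation is at least $c\|\hat p\|_2\ge c\eta x$. Its fourth central moment is at most three times its squared variance. By Paley–Zygmund applied to the negative part of the centered sum, it falls a constant multiple of its standard deviation below its mean with probability at least $c$. On that event $\hat p^Tv\le11/21-c\eta$, whatever the value of $x$. ∎

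## V. Computational Complexity

We count arithmetic operations, elementary function evaluations and random draws at unit cost. The decoder uses the logarithms of very small entries, so those entries must not be rounded to zero in transmission.

### A. Acyclic MDPs

The three-term Laguerre recurrence computes each weight in $O(J)$ operations. Since (4) is ordinary backward induction here, Algorithm 1 attains the minimax rate in $O(A|\mathcal S|^2(T+J))$ operations.

### B. Finite-horizon MDPs with cycles

With cycles, the recursion over paths can take exponential time. A polynomial alternative runs (4) on pairs $(t,s)$, ignores repetitions, and rounds each $\hat P_{s,a}[\cdot]$ to the nearest multiple of $1/\lceil m\rceil$.

**Theorem 5.** *For $T<\infty$, this variant returns a Markov policy in $O(A|\mathcal S|^2(T+J))$ operations. On every MDP in $\mathbb M(\rho)$, its cost is at most*

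$$
C\sqrt{\frac{H\big(T\log(A(m+2))+\log|\mathcal S|\big)}m}.
$$

*Proof.* Steps 1 and 2 of the proof of Theorem 1 apply with $\zeta=T$ and no repetition term. To absorb the rounding, replace $Z_t$ by $Z_t+1/m$.

Fix a state $s$. The sequence $(\hat V_t(s))_{t<T}$ belongs to a deterministic list of at most $(A(m+2))^T$ sequences. For each sequence on the list, rerun the recursion with the values at $s$ pinned to it. The resulting value vectors are independent of the weights at $s$, and one of these runs coincides with the actual run.

Thus every $Z_t$ is among at most $K:=|\mathcal S|AT(A(m+2))^T$ variables that each satisfy Lemma 2. Their maximum $Z_{\max}$ has mean at most $128(\log K+2L)/m$. Since $Y^\pi\le H(Z_{\max}+1/m)$, the claim follows from (5) and (6). ∎

## VI. Conclusion

We separated the cost imposed by the Dirichlet mechanism from the cost of treating its output as the true model. For acyclic MDPs, the former is governed by $\max\{k,1/(\rho J)\}$ and the latter by $k$. Lowering $k$ below $1/(\rho J)$ leaves the minimax cost unchanged up to constants, and it cannot push $\epsilon$ below the floor of Section III-B.

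Three questions remain open. We have not determined the minimax cost for MDPs with cycles when $\rho^2H^3m>L$. Our polynomial-time bound for such MDPs is weaker than Theorem 1 by a factor of $\sqrt T$ and logarithms. Finally, the decoder needs a public value of $\rho$.

## References

[1] P. Gohari, M. Hale, and U. Topcu, "Privacy-preserving policy synthesis in Markov decision processes," arXiv:2004.07778, 2020.

[2] P. Gohari, B. Wu, M. Hale, and U. Topcu, "The Dirichlet mechanism for differential privacy on the unit simplex," arXiv:1910.00043, 2019.

[3] A. Hassan, D. Deka, and Y. Dvorkin, "Privacy-aware load ensemble control: A linearly-solvable MDP approach," arXiv:2103.10828, 2021.

[4] A. Benvenuti, B. Fallin, C. Hawkins, B. Bialy, M. Dennis, W. Dixon, and M. Hale, "Differentially private data-driven Markov chain modeling," arXiv:2602.22443, 2026.

[5] D. Qiao and Y.-X. Wang, "Offline reinforcement learning with differential privacy," arXiv:2206.00810, 2022.

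[6] M. G. Azar, R. Munos, and H. J. Kappen, "Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model," *Machine Learning*, vol. 91, 2013.

[7] A. Agarwal, S. Kakade, and L. F. Yang, "Model-based reinforcement learning with a generative model is minimax optimal," *COLT*, 2020.

[8] T. Ren, J. Li, B. Dai, S. S. Du, and S. Sanghavi, "Nearly horizon-free offline reinforcement learning," arXiv:2103.14077, 2021.

[9] M. Kearns, Y. Mansour, and A. Y. Ng, "A sparse sampling algorithm for near-optimal planning in large Markov decision processes," *Machine Learning*, vol. 49, 2002.

[10] S. Kalyanakrishnan, S. Shah, and S. K. Guguloth, "A view of the certainty-equivalence method for PAC RL as an application of the trajectory tree method," arXiv:2501.02652, 2025.

[11] R. M. Korwar and M. Hollander, "Contributions to the theory of Dirichlet processes," *Annals of Probability*, vol. 1, 1973.

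[12] C. Liu, R. Martin, and N. Syring, "Efficient simulation from a gamma distribution with small shape parameter," *Computational Statistics*, vol. 32, 2017.

[13] T. Rebafka and F. Roueff, "Nonparametric estimation of the mixing density using polynomials," arXiv:1002.4516, 2010.

[14] Y. Wu and P. Yang, "Minimax rates of entropy estimation on large alphabets via best polynomial approximation," arXiv:1407.0381, 2014.

[15] G. Szegő, *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.

[16] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

## Appendix A. Proof of Lemma 1

By Section II-C, the variables $G_0X_i$ are independent $\mathrm{Gamma}(kp_i)$ variables. Hence the $\tau_i$ are independent, and the gamma Laplace transform gives

$$
\mathbb P(\tau_i>t)=\mathbf E\exp\big(-G_0X_i(e^{t/k}-1)\big)=(e^{t/k})^{-kp_i}=e^{-p_it}.
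$$

If $p_i=0$, then $\tau_i=\infty$. ∎

## Appendix B. Proof of Lemma 2

Suppose first that $m>k$, so that $m=1/(\rho J)$. The Laguerre polynomials are orthonormal for $e^{-t}dt$ on $[0,\infty)$. They satisfy [15]

$$
|\mathrm{La}_j(t)|\le e^{t/2},\qquad\int_0^\infty e^{-(1+\theta)t}\mathrm{La}_j(t)\,dt=\frac{\theta^j}{(1+\theta)^{j+1}}.
$$

Hence $|g|\le J$ and $\int g^2\le J$. Using Lemma 1 and summing the geometric series,

$$
\mathbf Ew_i=p_i\Big(1-\Big(\frac{p_i}{\rho+p_i}\Big)^J\Big),\qquad\mathbf Ew_i^2\le p_i\rho J,\qquad|w_i|\le\rho J.\tag{8}
$$

The relative bias of each weight is at most $\beta:=2^{-J}\le1/2$, and $\beta^2\le e^{-J}\le\rho L\le L/m$. For a vector $f$ with $\|f\|_\infty\le1$ and $u>0$, Bernstein's inequality [16, Ch. 2] gives

$$
\mathbb P\Big((w-\mathbf Ew)^Tf>\sqrt{\tfrac{2u}m\textstyle\sum_ip_if_i^2}+\tfrac um\Big)\le e^{-u}.\tag{9}
$$

If $m=k$, replace $w$ by $G/k$, which leaves $\hat P$ unchanged. Then $\mathbf Ew=p$, so we take $\beta=0$. For $0<\lambda<k$,

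$$
\log\mathbf Ee^{\lambda(w-p)^Tf}=\sum_ikp_i\Big(-\log\Big(1-\frac{\lambda f_i}k\Big)-\frac{\lambda f_i}k\Big)\le\frac{\lambda^2\sum_ip_if_i^2}{2k(1-\lambda/k)}.
$$

Chernoff's method again yields (9).

Apply (9) to $f=v-(p^Tv)\mathbf 1$, to $-f$, and to $-\mathbf 1$. For $u\le m/64$, with probability at least $1-3e^{-u}$,

$$
|w^Tf|\le\sigma\big(\beta+\sqrt{2u/m}\big)+\frac um,\qquad w^T\mathbf 1\ge\frac12-\sqrt{2u/m}-\frac um\ge\frac14 .
$$

On this event $|\hat P[v]-p^Tv|\le4|w^Tf|$, so $Z\le64(L+u)/m$. For $u>m/64$ the same bound holds surely, since $Z\le1$. Integrating the tail gives $\mathbf Ee^{mZ/128}\le4e^{L/2}\le e^{2L}$. ∎

## Appendix C. Proof of Lemma 3

We have $(\log\Gamma)''(x)\le1/x+1/x^2$. Hence, whenever $|1-b/a|\le1/2$,

$$
\log\chi(f_a,f_b)=\log\frac{\Gamma(2a-b)\Gamma(b)}{\Gamma(a)^2}\le4(1+a)(1-b/a)^2.\tag{10}
$$

Let $S:=n^{-1/2}\sum_i(\theta_i-\mathbf E\theta_i)$. Both $|1-\xi|$ and $|1-1/\xi|$ are at most $|S|/\sqrt n\le\omega$, and all shapes are at most $1$. Conditioning on $\theta$ and applying (10), both quantities in the lemma are at most $\mathbf Ee^{8S^2}$.

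Let $\mathsf N$ be an independent standard normal variable. Hoeffding's lemma gives

$$
\mathbf Ee^{8S^2}=\mathbf Ee^{4\mathsf NS}\le\mathbf Ee^{2\omega^2\mathsf N^2}=(1-4\omega^2)^{-1/2}\le2^{1/32}.\qquad∎
$$

## Appendix D. Proof of Lemma 4

We may give the rule the unnormalized gamma variables. Let $Q_j$ be their law when the row is drawn from $\Pi_j$. We will construct the priors together with laws $Q_1',Q_0'$ such that

$$
\chi(Q_1,Q_1'),\quad\chi(Q_1',Q_0'),\quad\chi(Q_0',Q_0)\ \le\ A^{1/16}.\tag{11}
$$

This implies part 3, as follows. Let $\varphi_a(x)$ be the probability that the rule outputs $a$ when observation $a$ equals $x$ and the others are drawn from $Q_0$. Then $\sum_a\mathbf E_{Q_0}\varphi_a=1$. Three applications of (2), followed by concavity, bound the success probability by

$$
\frac1A\sum_a\mathbf E_{Q_1}\varphi_a\le\frac{A^{1/16}}A\sum_a(\mathbf E_{Q_0}\varphi_a)^{1/8}\le A^{-1/16}<0.96 .
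$$

Fix an absolute $\omega\in(0,1/10]$ such that

$$
\int\max\{x^{-\omega},e^{\omega x}\}f_a(x)\,dx\le\frac54\qquad\text{for all }a\in[1,2].\tag{12}
$$

This is possible by dominated convergence, since these densities are bounded by $2(1+x)e^{-x}$. Let $N:=\lfloor1/(10\rho m)\rfloor$.

**Case 1: $N<48/\omega$.** Here $n+k\le Cm$. Let $\Pi_0$ and $\Pi_1$ be point masses at the rows that are constant on each half and satisfy part 1. By (10),

$$
\log\chi(Q_1,Q_0)\le16(2n+k)d^2\le Cc_0^2L .
$$

Since $L\le2\log A$, condition (11) holds with $Q_j'=Q_j$ when $c_0$ is small.

**Case 2: $N\ge48/\omega$.** Since $1/(\rho m)=\min\{1/(\rho k),J\}$, we have

$$
n\ge10Nk,\qquad J\ge10N,\qquad n/N\le40m.
$$

Moreover $L/m\le\rho LJ\le Je^{1-J}\le10Ne^{1-10N}$, so

$$
dN6^N\le Cc_0.\tag{13}
$$

Let $\theta^{(j)}:=1+\omega j/N$ for $0\le j<N$. Let $\mu_0$ be the equal mixture of the point mass at $1$ and the uniform law on these $N$ points. Write $M$ for its mean, and put $\kappa:=k/(2nM)\le1/N$. We will move the mean of $\mu_0$ while barely moving the mixture $\int f_{\kappa\theta}\,d\mu_0(\theta)$.

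*A polynomial.* Let $\mathrm{Le}_j$ be the Legendre polynomial shifted to $[0,1]$. These polynomials are orthogonal with $\int_0^1\mathrm{Le}_j^2=1/(2j+1)$, and [15]

$$
\mathrm{Le}_j(z)=\sum_i\binom ji\binom{j+i}i(z-1)^i=(-1)^j\sum_i\binom ji\binom{j+i}i(-z)^i .
$$

Let $q:=N^{-2}\sum_{j<N}(2j+1)\mathrm{Le}_j$, a convex combination. By the second expansion and $\binom{j+i}i\le2^{j+i}$, the absolute values of its coefficients sum to at most $6^N$. Orthogonality, the first expansion, and the bound $\binom ji\binom{j+i}i\le N^{2i}/i!$ give

$$
\int_0^1q^2=N^{-2},\qquad|q(z)-1|\le e^{N^2|z-1|}-1 .
$$

Put $\phi(x):=q(x^\alpha)$, where $\alpha:=\kappa\omega/N\le\omega/N^2$. We have $1-x^\alpha\le\alpha\log(1/x)$ for $x\le1$, and $x^\alpha-1\le\alpha x$ for $x\ge1$. Hence

$$
|\phi(x)-1|\le\max\{x^{-\omega},e^{\omega x}\}-1.\tag{14}
$$

Next split the integral of $\phi^2f_\kappa$ at $x=1$, substitute $z=x^\alpha$ in the first part, and use $1/\Gamma(\kappa)\le2\kappa$. This gives

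$$
\int\phi^2f_\kappa\le\frac{2N}\omega\int_0^1z^{N/\omega-1}q(z)^2\,dz+2\kappa\int_1^\infty e^{-(1-2\omega)x}\,dx\le\frac3{\omega N}\le\frac1{16}.\tag{15}
$$

In particular, $\bar\phi:=\int\phi f_\kappa$ satisfies $|\bar\phi|\le1/4$.

*A signed mixing measure.* The function $x^{\alpha j}f_\kappa(x)$ equals $f_{\kappa\theta^{(j)}}(x)$ times $\Gamma(\kappa\theta^{(j)})/\Gamma(\kappa)$. This ratio is at most $1$, because $\Gamma$ decreases on $(0,1]$. Therefore

$$
(\phi-\bar\phi)f_\kappa=\int f_{\kappa\theta}\,d\nu(\theta)
$$

for a signed measure $\nu$ on the points $\theta^{(j)}$, with total mass $0$ and total variation at most $2\cdot6^N$. Multiply this identity by $x/\kappa$ and integrate. By (12) and (14),

$$
\lambda:=\int\theta\,d\nu=\int\phi f_{1+\kappa}-\bar\phi\ge\frac12 .
$$

Define $\mu_\pm:=\mu_0\pm(dM/\lambda)\nu$. Every atom of $\mu_0$ has mass at least $1/(2N)$, so by (13) these are probability measures when $c_0$ is small. Their means are $M(1\pm d)$.

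Let $F_0$ and $F_\pm$ be the mixtures of $f_{\kappa\theta}$ under $\mu_0$ and $\mu_\pm$. Since $F_0\ge f_\kappa/2$, inequality (15) gives

$$
\chi(F_\pm,F_0)\le1+2(dM/\lambda)^2\int\phi^2f_\kappa\le1+Cd^2/N.\tag{16}
$$

*The priors.* Under $\Pi_1$, draw the first $n$ entries i.i.d. from $\mu_+$ and rescale them to sum to $(1+d)/2$. Independently draw the last $n$ from $\mu_-$ and rescale them to sum to $(1-d)/2$. Under $\Pi_0$, use $\mu_0$ and total mass $1/2$ for each half. Parts 1 and 2 of the lemma hold by construction.

In every half, the gamma shapes are $kp_i=\kappa\theta_i\xi$, with $\xi$ as in Lemma 3. Take $Q_1':=F_+^{\otimes n}\otimes F_-^{\otimes n}$ and $Q_0':=F_0^{\otimes2n}$. Lemma 3, applied to both halves, bounds the first and third quantities in (11) by $2^{1/16}$. By (16),

$$
\log\chi(Q_1',Q_0')\le Cnd^2/N\le Cmd^2\le Cc_0^2L .
$$

This proves (11) when $c_0$ is small. ∎

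## Appendix E. Proof of Lemma 5

The variable $2B_a-1$ is symmetric and its square is $\mathrm{Beta}(1/2,k/2)$. We may therefore write it as $\mathsf N_a/\sqrt{\mathsf N_a^2+S_a}$. Here the $\mathsf N_a$ are standard normal, the $S_a$ are chi-squared with $k$ degrees of freedom, and all are independent.

With probability at least $c$, the largest $\mathsf N_a$ exceeds $c\sqrt L$. Independently, the corresponding $S_a$ is at most $2k$ with probability at least $1/2$. Hence $\Xi:=\max_a(2B_a-1)$ satisfies $\mathbf E\Xi_+\ge c\sqrt{L/(L+k)}$.

For $x>0$, symmetry gives $\mathbb P(\Xi<-x)=\mathbb P(2B_1-1>x)^A\le\frac12\mathbb P(\Xi>x)$. Therefore $\mathbf E\Xi\ge\frac12\mathbf E\Xi_+$, which proves the lemma. ∎
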